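# Optimal Cycle Breaking for Branch-and-Bound Structure Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many subproblems are needed to learn an optimal Bayesian network by breaking cycles. The branch-and-bound algorithm of de Campos and Ji gives each of $n$ variables its best parent set, takes a directed cycle of the resulting graph, and branches on its arcs. It does not say which cycle to take or where to enter it. We show that these choices govern its complexity. A natural implementation creates $2^{n(n-1)/2}$ subproblems on a data set with four records. A polynomial-time rule for the first arc lowers the worst case to $2^{O(n\log^2 n)}$, whichever cycles are supplied, and no implementation that breaks shortest or nearly shortest cycles does better. Finally, if the branching also covers the path along which the cycle was found, the search has at most as many leaves as the super-structure has forests, which is $O(n^{n-2})$. Without the bound step, this count is exactly optimal among all ways of branching on arcs, for every super-structure. With the bound step, it is optimal within a factor $e^n$ for the complete super-structure.

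**Keywords:** Bayesian networks, structure learning, branch-and-bound technique, linear extensions, forests

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and a conditional distribution at each node. Finding the DAG that scores best on a data set is NP-hard (Chickering, 1996). Exact methods include dynamic programming (Koivisto and Sood, 2004; Silander and Myllymäki, 2006), shortest-path search (Yuan and Malone, 2013) and integer programming (Jaakkola et al., 2010; Cussens, 2011).

The branch-and-bound (B&B) method of de Campos and Ji (2011) is among the simplest. It stores the useful parent sets of each node in a cache, ignores acyclicity to obtain an upper bound, and splits the problem along a cycle of the relaxed solution. Its authors bound the number of steps by the product of the cache sizes, which can reach $2^{n(n-1)}$. To our knowledge this is still the only guarantee for the search. Later pruning rules (de Campos et al., 2018; Correia et al., 2020) concern the construction of the caches. The same kind of branching is classical for the traveling salesman problem, where short cycles are preferred because they give few children (Carpaneto and Toth, 1980). Exponential lower bounds are known for B&B on various integer programs (Jeroslow, 1974; Dey et al., 2023), but they do not compare ways of breaking a cycle.

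We ask how large this search can really be, and what the best way to break a cycle is. In the first part of the paper we keep the published branching and analyze the choices it leaves free. In the second part we lengthen the list of arcs from a cycle to a *lasso*, that is, a cycle with a path attached. Table 1 summarizes the answers.

| Branching | Worst-case number of leaves | Theorems |
|---|---|---|
| Arbitrary cycle and first arc | $2^{\Theta(n^2)}$ | 3 |
| The same, at most $k$ parents per node | $(n/k)^{\Theta(kn)}$ | 4 |
| Best rule that uses shortest cycles | $2^{\Theta(n\log^2 n)}$ | 6, 7 |
| Lasso | between $n!$ and $(\sqrt e+o(1))\,n^{n-2}$ | 9, 10 |

Table 1: Size of the search on $n$ variables.

Several tools are borrowed. The convexity argument of Lemma 5 comes from work on balanced comparisons in partial orders (Kahn and Saks, 1984; Kahn and Linial, 1991). The recursion in Theorem 6 follows the rank bound for decision trees of Ehrenfeucht and Haussler (1989). Theorem 7 uses an adversary in the style of Prover–Delayer games (Pudlák and Impagliazzo, 2000), which moves elements down a binary tree as adversaries for sorting do (Atallah and Kosaraju, 1981). Partitions indexed by depth-first forests appear in Gessel and Sagan (1996). In Section 5 the graph being explored changes during the search, because a node that loses a parent may acquire new ones.

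Section 2 fixes notation and describes two data sets. Section 3 recalls the algorithm and determines its worst case. Section 4 treats the choice of the cycle and of its first arc. Section 5 presents the lasso rule and proves its optimality, and Section 6 concludes.

## 2. Bayesian Networks

We identify the variables with the nodes $V=\{1,\dots,n\}$. A directed graph with parent sets $\Pi_v$ has score $\sum_v s_v(\Pi_v)$. The local scores are BIC, AIC or BDeu, as defined by de Campos and Ji (2011). Logarithms are natural unless a base is shown.

Local structural constraints may declare some parent sets invalid. The *cache* of $v$ holds the valid sets that are not outscored by a valid subset, and $s^*$ is the best score of a valid DAG. An arc $u\to v$ is a *candidate* if $u$ belongs to a set in the cache of $v$. The *super-structure* $S$ is the undirected graph of the candidate arcs (compare Perrier et al., 2008). We write $f(S)$ for the number of forests of $S$, that is, of edge subsets without a cycle.

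Our upper bounds hold for all decomposable scores. The lower bounds use the data set $D_n$, which has $n$ binary variables and four records: two consisting of zeros and two consisting of ones. It exploits the known preference of BDeu for redundant parents (Suzuki, 2017).

**Lemma 1** *On $D_n$, the BDeu score with equivalent sample size 1 gives every parent set of size $k$ the same value $\sigma_k$. The sequence $(\sigma_k)$ is strictly increasing and concave. Moreover, $\sigma_1-\sigma_0>1$, and $\sigma_l-\sigma_k<2^{-k}$ for $l\ge k\ge1$.*

**Proof** Direct evaluation gives $\sigma_0=\log(3/128)$. For $k\ge1$, two parent configurations occur, each with two equal records. With $x=2^k$,

$$\sigma_k=2\log\frac{2x+1}{4x+4},\qquad \sigma_{k+1}-\sigma_k=2\log\Big(1+\frac{x}{(2x+1)^2}\Big).$$

These differences are positive, decreasing and less than 1, whereas $\sigma_1-\sigma_0=\log(200/27)>1$. Finally, $\lim_l\sigma_l-\sigma_k=2\log\frac{2x+2}{2x+1}<1/x$. ■

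The next lemma plays the same role for BIC and AIC, at the price of a very large sample.

**Lemma 2** *Let $\omega_{uv}=\omega_{vu}$ be positive integers. There are a binary data set and $\lambda>0$ such that, under BIC or AIC, for all $v$ and $\Pi$,*

$$\Big|\frac{s_v(\Pi)-s_v(\emptyset)}{\lambda}-\sum_{u\in\Pi}\omega_{uv}^2\Big|<\frac1{2n}.$$

**Proof** For a small rational $\eta>0$, let $p(x)=2^{-n}(1+\eta\sum_{u<v}\omega_{uv}x_ux_v)$ on $\{-1,1\}^n$. The marginal on $W\subseteq V$ retains the pairs inside $W$, so its entropy is

$$|W|\log2-\frac{\eta^2}{2}\sum_{\{u,v\}\subseteq W}\omega_{uv}^2+O(\eta^3).$$

Take $N$ records with empirical distribution $p$, and put $\lambda=N\eta^2/2$. The log-likelihood gain of $\Pi$ over $\emptyset$ is $\lambda(\sum_{u\in\Pi}\omega_{uv}^2+O(\eta))$. Fix $\eta$ small enough, and then replicate the data until the penalties are negligible compared with $\lambda$. ■

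In both lemmas, adding a parent strictly increases the score. Hence every valid parent set stays in the cache.

## 3. The B&B Algorithm

A *case* of the search consists of a set $F$ of forced arcs and a set of prohibited arcs, both empty at the start. Each node takes the best cached set that respects these marks, with ties resolved by a fixed order of its cache. The result is the *relaxed graph* of the case, and its score is the *bound*. A case in which some node has no admissible set is not created.

Let $e_1,\dots,e_q$ be distinct arcs of the relaxed graph that include a directed cycle. *Branching* on this list creates a child for each $y$ such that $e_y\notin F$. That child forces $e_1,\dots,e_{y-1}$ and prohibits $e_y$. Every DAG that respects the case respects exactly one child. Only the head of $e_y$ changes its parent set, because the newly forced arcs were already in use.

In the published algorithm the list is a directed cycle, read from some *entry arc* $e_1$. The algorithm also prohibits the reverse of each forced arc. More generally, call an arc *refuted* if it closes a directed cycle with $F$. Theorems 6, 7 and 10 allow any refuted arcs to be prohibited.

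The *bound step* discards a case whose bound does not exceed the score of a known DAG. The *full tree* is obtained by omitting this step and branching until the relaxed graphs are acyclic. We use two facts.

- A run creates only part of the full tree. Each branching prohibits a new arc, so a tree has at most $n^2$ times as many cases as leaves.
- A case with bound greater than $s^*$ is cyclic and cannot be discarded. A complete run must branch on it, whatever the order of the queue and the initial solution.

We begin with an example that needs no structural constraints.

**Theorem 3** *Suppose the published algorithm takes the lexicographically first shortest cycle and enters it at its smallest node. On $D_n$ with BDeu, its tree has at least $2^{n(n-1)/2}$ leaves. The same holds for BIC and AIC on suitable data.*

**Proof** The relaxed graph consists of all arcs that are not prohibited. Branching on $u\to v\to u$ gives two children, each of which deletes one of these two arcs and nothing else. It suffices to show that the bound exceeds $s^*$ until all $\binom n2$ pairs have been treated.

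Until then, the relaxed graph properly contains a tournament. Any $j$ nodes of a tournament have total in-degree at least $\binom j2$, so its in-degrees are majorized by $(0,1,\dots,n-1)$. By concavity, its score is at least $\sum_{i<n}\sigma_i=s^*$. The additional arcs make the inequality strict.

For BIC and AIC, use Lemma 2 with all weights equal to 1. A graph with more than $\binom n2$ arcs then outscores every DAG. ■

With at most $k$ parents per node, the product of the cache sizes is at most $(en/k)^{kn}$. This is also tight up to a constant in the exponent.

**Theorem 4** *Let $n\ge12$ and $2\le k\le n/4$. There are local constraints allowing at most $k$ parents per node, and a rule for choosing shortest cycles, under which the published algorithm has $(n/k)^{\Omega(kn)}$ leaves on $D_n$. This holds for BDeu, BIC and AIC.*

**Proof** Let $M$ be a power of two in $(n/12,n/6]$, and let $w=\lfloor n/(2k)\rfloor$. Take $k$ groups of $w$ nodes, $M+1$ *hubs*, and a complete binary tree directed toward its root, whose $M$ sources we call *items*. Any remaining nodes are isolated. The constraints are:

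- Each item has exactly one parent from each group, and no others.
- The other tree nodes have their two parents in the tree, and each hub has the root as its only parent.
- Each group node has at most one parent, which must be a hub.

Every cycle runs through a group node, an item, the root and a hub, so all cycles have equal length. Under all three scores, sets of equal size tie and one parent beats none. Every DAG leaves some group node without a parent. The bound therefore exceeds $s^*$ as long as each group node has a hub available.

The rule takes the first pair (item, group) with no forced arc. It breaks the cycle through that item and its current parent $u$ in the group, entering at $u$. For any $j\in\{1,\dots,w\}$, we may follow the first child $j-1$ times and then the last child. This forces an arc for the pair and deprives one group node of one hub. Over all pairs, no node loses more than $M$ hubs. The $kM$ choices of $j$ thus give $w^{kM}$ diverging paths. ■

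## 4. Properties of Cycle Breaking

In both examples the forced arcs agree with one fixed ordering of the nodes, so many of them can accumulate without conflict. This suggests entering each cycle at an arc that many of the remaining orderings contradict.

### 4.1 Choosing the Entry Arc

An *extension* of $F$ is an ordering of $V$ in which every forced arc points forward. It *violates* $u\to v$ if it places $v$ before $u$.

**Lemma 5** *If $F$ is acyclic, every directed cycle on $V$ has an arc that is violated by at least a fraction $1/e$ of the extensions of $F$.*

**Proof** Let $K=\{x\in[0,1]^n: x_u\le x_v\text{ for all }u\to v\in F\}$. This convex body is a union of congruent simplices with disjoint interiors, one for each extension (Stanley, 1986). Let $c$ be its centroid. The coordinates of $c$ cannot increase strictly around a cycle, so the cycle has an arc $u\to v$ with $c_u\ge c_v$. By the theorem of Grünbaum (1960), a closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume. Apply this to $\{x: x_u\ge x_v\}$. ■

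The fraction does not depend on the length of the cycle. It leads to the following *balanced entry rule*.

1. Draw $\lceil1000\log n\rceil$ independent uniform extensions of $F$.
2. Enter the cycle at an arc violated by the largest number of them.
3. Drop every child whose forced arcs contain a cycle.

A uniform extension can be drawn exactly in expected time $O(n^3\log n)$ (Huber, 2006). The random choices affect only the size of the search, and the returned network is always optimal.

**Theorem 6** *For any caches and any way of choosing the cycles, the full tree under the balanced entry rule has $2^{O(n\log^2n)}$ leaves in expectation.*

**Proof** By Hoeffding's inequality, with probability at least $1-2n^{-4}\ge1-n^{-3}$, the observed violation frequency of every arc of the cycle is within $1/20$ of its true value. By Lemma 5, the entry arc is then violated by a fraction at least $1/e-1/10>1/4$ of the extensions. Every child except the first forces this arc, and so retains at most $3/4$ of the extensions.

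Let $T(a,t)$ be the supremum of the expected number of leaves below a case with at most $a$ unprohibited arcs and fewer than $(4/3)^{t+1}$ extensions. We have $T(0,t)\le1$. Also $T(a,-1)=0$, since cases without extensions are dropped. A case has at most $n$ children, so for $t\ge0$,

$$T(a,t)\le\max\big\{1,\ (1+n^{-2})\,T(a-1,t)+n\,T(a-1,t-1)\big\},$$

where $n^{-2}=n\cdot n^{-3}$ accounts for inaccurate samples. Induction on $a$ gives

$$T(a,t)\le(1+n^{-2})^a(1+na)^t.$$

At the root, $a\le n(n-1)$ and $t=\lfloor\log_{4/3}n!\rfloor$. The expected number of leaves is at most $e\,n^{3t}$. ■

The gain concerns large caches. For BIC with $N$ records, cached sets have $O(\log N)$ elements, so for polynomial $N$ the product of the cache sizes is already of this order. Section 5 improves the bound for small caches too.

### 4.2 Short Cycles

The bound of Theorem 6 is larger than the number of orderings, and one might suspect that the second logarithm comes from the analysis. It does not. Call an implementation *$\rho$-short* if it always branches on a cycle at most $\rho$ times as long as a shortest cycle of the relaxed graph. It may choose among these cycles, and list their arcs, in any way.

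**Theorem 7** *Let $\rho$ be an integer with $1\le\rho\le n^{1/4}/8$. There are constraints, each of which forbids one arc, such that every complete run of a $\rho$-short implementation on $D_n$ with BDeu has*

$$2^{\Omega(n\log^2n/\log(2\rho))}$$

*leaves. The same holds for BIC and AIC on suitable data.*

**Proof** We make most nodes perform a binary search in which each comparison can be postponed in $\lfloor\sqrt n\rfloor$ ways.

*The instance.* Let $w=\lfloor\sqrt n\rfloor$, and let $L\ge1$ be the largest integer with $(8\rho)^{L+1}\le\sqrt n$. Consider a complete binary search tree with $2^L-1$ inner vertices, called *gates*, and $2^L$ terminal vertices, called *slots*. The root has depth 1. In the left-to-right order, slots and gates alternate. The network has the following nodes and arcs, and all other arcs are forbidden.

- A gate of depth $t$ has $w$ *entrances*, a directed path on $(4\rho)^t$ nodes, and $w$ *exits*. Every entrance points to the first node of the path, and the last node points to every exit.
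- The *ring* is a directed cycle on $(4\rho)^{L+1}$ further nodes.
- There are $\lceil\log_2n\rceil$ *anchors*. The remaining $M$ nodes are *items*.
- Every item points to every entrance, and every exit points to every item. Every anchor points to all items and all nodes of gates.

The paths together use at most $\sqrt n$ nodes, and the same is true of the ring and of the anchors. Entrances and exits use at most $2^{L+1}w\le n/16$. Since $n\ge 8^4$, we get $M\ge n/2$. The relaxed graph of a case consists of all candidate arcs that are not prohibited.

*The bound.* Suppose that no arc of the ring or from an anchor is prohibited, and compare the relaxed graph with any DAG. By Lemma 1, each item or gate node scores less than $1/n$ higher in the DAG. Some ring node has no parent in the DAG, which costs more than 1. So the bound exceeds $s^*$. For BIC and AIC, the same conclusion follows from Lemma 2, with weight $n$ on consecutive ring nodes and weight 1 on all other pairs.

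*A family of paths.* Fix a number $J_{v,t}\in\{1,\dots,w\}$ for each item $v$ and depth $t\le L$. We describe a path in the tree of the run. Along it, each item has a *position*, which starts at the root gate and only moves down. An arc between an item and a gate is

- *open* if the gate is the item's position;
- *dormant* if the gate is strictly below that position;
- otherwise *forward* or *backward*, according to whether it points from left to right or from right to left.

The last case is well defined because the gate lies on one side of the whole subtree at the item's position. Arcs inside gates also count as forward. A forward arc stays forward when positions move down. We maintain three invariants:

1. Every forced arc is forward.
2. No dormant arc is prohibited, nor is any arc inside a gate, on the ring or from an anchor.
3. An item $v$ at a gate of depth $t$ has fewer than $J_{v,t}$ prohibited open arcs.

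Place each item in any slot of the subtree at its position, and order each gate from its entrances to its exits. All forward arcs then point from left to right, so they contain no cycle. Any one open or dormant arc can be made to point from left to right as well, by putting its item in the leftmost or rightmost available slot. No forced arc touches the ring or an anchor. Hence only backward arcs can be refuted, and prohibiting refuted arcs preserves the invariants. By invariant 2, the run branches on the current case.

If all positions are slots, the path ends. Otherwise, let $t$ be the least depth of a position. By invariants 2 and 3, an item at that depth lies on a cycle of length $(4\rho)^t+3$. The chosen cycle is therefore shorter than $(4\rho)^{t+1}$. A cycle that meets a gate traverses its whole path, so the chosen cycle avoids all gates deeper than $t$, as well as the ring and the anchors. In particular it has no dormant arc. Scan its arcs in the order in which they are listed:

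- At a forward arc, force it and continue.
- At a backward arc, prohibit it and stop.
- At an open arc of an item $v$ with fewer than $J_{v,t}-1$ prohibited open arcs, prohibit it and stop.
- At any other open arc of an item $v$, move $v$ one level down, to the left if the arc leaves $v$ and to the right if it enters $v$. The arc is now forward. Force it and continue.

The scan stops, because forward arcs contain no cycle. The arc at which it stops is not forward, so it was not forced. Thus the scan selects a child of the case, and this child satisfies the invariants.

*Counting.* Every step prohibits a new arc, so the path ends, and every item passes through all $L$ depths. Item $v$ leaves depth $t$ after exactly $J_{v,t}-1$ of its open arcs have been prohibited. Two different tables $J$ therefore lead to different decisions at some point. At the first such point, one path forces an arc that the other prohibits. The tree consequently has at least $w^{ML}$ leaves. Maximality of $L$ gives $3L\ge L+2>\log n/(2\log 8\rho)$, which proves the claim. ■

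For constant $\rho$, Theorems 6 and 7 match. Moreover, an implementation that only breaks cycles of the given network can guarantee $n^{O(n)}$ cases only if it sometimes takes a cycle $n^{\Omega(1)}$ times longer than the shortest.

## 5. Lasso B&B Algorithm

We now change the list of arcs, keeping the caches, the bound and the queue. Call a node *settled* if neither it nor any of its ancestors lies on a cycle of the relaxed graph. Every unsettled node has an unsettled parent, and every child of an unsettled node is unsettled. For a cyclic relaxed graph, the *lasso rule* is as follows.

1. Let $v_0$ be the smallest unsettled node.
2. For $i=1,2,\dots$, let $v_i$ be the smallest unsettled parent of $v_{i-1}$. Stop at the first index $q$ such that $v_q$ has appeared before.
3. Branch on $e_1,\dots,e_q$, where $e_i$ is the arc $v_i\to v_{i-1}$. Make no other marks.

The list is found in time linear in the size of the graph. It contains a cycle, so the algorithm remains exact and still reports an upper bound whenever it is stopped. Its first arcs may lie on no cycle. The next lemma shows what is gained by including them.

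**Lemma 8** *Under the lasso rule:*

*(i) a node that is settled in a case is settled in its children;*

*(ii) in every cyclic case, the forced arcs with an unsettled tail are exactly $e_1,\dots,e_j$ for some $0\le j<q$.*

**Proof** Consider the child that prohibits $e_y$. Only $v_{y-1}$ changes its parents. This node is unsettled, so it is not an ancestor of a settled node, and (i) follows.

Statement (ii) holds at the root. Assume it for a case, so that $y>j$ for each child. By (i), the forced arcs of the child with an unsettled tail are among $e_1,\dots,e_{y-1}$. All these arcs are present in the child's relaxed graph. Hence the nodes among $v_0,\dots,v_{y-1}$ that remain unsettled form an initial segment.

If the segment is empty, no forced arc has an unsettled tail. Otherwise let it be $v_0,\dots,v_i$. No node has become unsettled, and $v_0,\dots,v_{i-1}$ have kept their parents. The child's walk therefore begins with the distinct nodes $v_0,\dots,v_i$, and its forced arcs with an unsettled tail are $e_1,\dots,e_i$. ■

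**Theorem 9** *For any caches with super-structure $S$, the full tree under the lasso rule has at most $f(S)$ leaves.*

**Proof** We first show that the forced arcs of a case form a forest when directions are ignored. A branching forces new arcs $e_i$ only for $j<i<q$. Their tails are distinct, unsettled, and different from $v_1,\dots,v_j$. By Lemma 8(ii), none of them was already the tail of a forced arc. So each node is the tail of at most one forced arc, and any cycle in $F$ would have to be directed. But $F$ is contained in the relaxed graph, so all arcs of such a cycle would have unsettled tails. This contradicts Lemma 8(ii).

It remains to show that different leaves have different forests. Take two leaves and the case at which their paths separate, into children $y<y'$. The second leaf forces $e_y$, so its forest contains the edge $\{v_{y-1},v_y\}$. The first leaf prohibits $e_y$. We check that it does not force the reverse arc $v_{y-1}\to v_y$ either.

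If $y\ge2$, the only forced arc leaving $v_{y-1}$ is $e_{y-1}$. Its head is $v_{y-2}$, which differs from $v_y$ because $y<q$.

If $y=1$, then $v_0$ is the tail of no forced arc, by Lemma 8(ii), and it never becomes one. While unsettled, it starts every walk and can be the tail only of the last listed arc, which the branching does not force. Once settled, it appears in no walk. ■

Rooting each tree of a forest and recording each node's neighbor toward the root gives

$$f(S)\le\prod_v(1+\deg_S v)\le n^n.$$

The guarantee now depends on the number of neighbors of each node, where the earlier one depended on its number of parent sets. For the complete graph, $f(K_n)\sim\sqrt e\,n^{n-2}$ (Rényi, 1959). For instance, on $D_{10}$ the rule of Theorem 3 produces more than $3\cdot10^{13}$ leaves, while the lasso rule produces fewer than $2.1\cdot10^8$ on any data set with ten variables.

To state optimality, consider any *arc-splitting procedure*. Such a procedure repeatedly splits a case in two, by forcing or prohibiting an unmarked candidate arc of its choice. It may prohibit refuted arcs and drop cases whose forced arcs contain a cycle. Every branching in this paper is a succession of such splits.

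**Theorem 10** *Let $S$ be any undirected graph. Use $D_n$ with BDeu, allowing exactly the two directions of each edge of $S$. For every arc-splitting procedure:*

*(i) the full tree has at least $f(S)$ leaves;*

*(ii) if $S=K_n$, a complete run has at least $n!$ leaves, even with the bound step.*

**Proof** (i) Fix a forest $T$ of $S$ and descend the tree as follows. Force the arc being split if its edge belongs to $T$ and its reverse is not forced. Prohibit it otherwise. The forced arcs always orient a subset of $T$, so the case is never dropped.

An arc on an edge of $T$ is prohibited only if its reverse is forced. This includes refuted arcs, because the edge is the only path in $T$ between its ends. At the leaf the relaxed graph is acyclic, so every edge of $T$ has a prohibited direction, and hence a forced one. The forced arcs of the leaf therefore determine $T$.

(ii) Each of the $n!$ complete DAGs has score $s^*$ and respects the marks of some leaf. The relaxed graph of that leaf contains the DAG and has score at most $s^*$. Scores are strictly increasing, so the two graphs coincide. Different complete DAGs thus have different leaves. ■

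Part (i) shows that the bound of Theorem 9 cannot be lowered for any super-structure. Since $n^n\le e^n n!$, part (ii) shows that the bound step can improve the worst case on $K_n$ by a factor of at most $e^n$.

The lasso rule can also be carried out by ordinary cycle breaking on a network with one dummy node $z$. Force all arcs $v\to z$ at the start, and do not mark reverse arcs. For each cached set $\Pi$, also cache $\Pi\cup\{z\}$, with the same score and just ahead of $\Pi$ in the order of ties. Every DAG has $z$ as a sink, so the optimal networks on $V$ are unchanged.

Compute the lasso without $z$, and let $u\to v$ be its first unforced arc. If this is $e_q$, break the cycle of the lasso. Otherwise break the triangle $u\to v\to z\to u$, entering at $u$. The arc $z\to u$ is present, because triangles prohibit it only when $u$ becomes the tail of a forced arc within $V$. Once no lasso remains, break the cycles $v\to z\to v$, each of which has one child. This reproduces the lasso tree one arc at a time, with $O(n)$ times as many cases.

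## 6. Conclusions

We have determined how the size of the cycle-breaking search depends on the way it branches. With arbitrary choices, the product of the cache sizes is the true worst case, up to a constant in the exponent. Among rules that take short cycles, the best worst case is $2^{\Theta(n\log^2n)}$, and choosing the entry arc well is enough to reach it. Branching on a lasso reduces the number of leaves to the number of forests of the super-structure, which is the exact minimum for the full tree.

These are worst-case statements, and we report no experiments. They do not make the method faster than dynamic programming in the worst case, which Theorem 10 rules out for any branching on arcs with this bound.

Two questions remain open. The first is whether some choice of long cycles guarantees $n^{O(n)}$ cases without a path or a dummy node. The second is where the best worst case lies between $n!$ and $f(K_n)$ when the bound step is counted.
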